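\documentclass{article}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Short Greedy Proof for $K$-anonymous Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Qin and Liu gave a randomized $2e/(e-1)$-approximation for the welfare of
pure $K$-anonymous signaling schemes with known, nonnegative valuations. We
prove their theorem from first principles by one averaging argument, with a
deterministic algorithm and the better factor $2$. A small change in the greedy
rule gives the factor $e/(e-1)$, which is optimal unless $P=NP$. That factor also
follows from work of Bar-Noy and Rabanca, but our proof needs neither their
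matchings nor their partial enumeration.
\end{abstract}

\section{Introduction}

An ad exchange knows more about a user than the advertisers do, and it decides
how much to tell them before they bid. A precise description helps the right
advertiser win, but it exposes the user. Chen, Qin and Liu \cite{cql} proposed a
compromise: every announcement must be consistent with at least $K$ categories
of users. With $K=3$, for instance, the exchange may say that a user likes jazz,
blues or folk, without saying which.

The main theorem of their paper \cite[Theorem 2]{cql} gives a randomized
polynomial-time $2e/(e-1)$-approximation for welfare under this constraint, when
valuations are known. Its proof replaces the constraint by a bound on the number
of signals and calls an approximation algorithm of Dughmi, Immorlica and Roth
\cite{dir}. It then restores feasibility by giving up either the large signals
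or the small ones. We show that the relaxation, the subroutine and the case
distinction can all be dropped. It is enough to create signals greedily, $K$
categories at a time, letting each new signal take categories away from older
ones. The constraint itself drives the analysis: since every optimal signal has
at least $K$ categories, we can sample $K$ of them.

Section 2 fixes the model. Section 3 treats welfare. It recalls why no factor
below $e/(e-1)$ is possible, gives the new proof of the main theorem
(Section 3.2), and then refines it to reach $e/(e-1)$. A reader who wants only
the main theorem needs just Sections 2 and 3.2, which rely on no outside result.
Section 4 draws the consequence for revenue, and Section 5 lists remaining
questions.

\section{Problem Formulation}

We use the model of \cite{cql}. An impression falls in category
$j\in\{1,\dots,m\}$ with probability $p_j$, and bidder $i\in\{1,\dots,n\}$ has a
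known value $v_{ij}\ge 0$ for that category. All inputs are rational. A
\emph{pure} signaling scheme maps each category to one signal. The auctioneer
announces the signal and runs a second price auction. The scheme is
\emph{$K$-anonymous} if every signal in use comes from at least $K$ categories.
The integer $K$ is part of the input, and $1\le K\le m$, so that such a scheme
exists.

Call the categories \emph{items}, and put $V_{ij}=p_jv_{ij}$ and
$V_i(B)=\sum_{j\in B}V_{ij}$. From now on a \emph{scheme} is a pure
$K$-anonymous one, that is, a partition of the items into \emph{bundles} of size
at least $K$. Its welfare is the sum of $\max_i V_i(B)$ over its bundles $B$,
and a bidder attaining the maximum is the \emph{winner} of $B$. Its revenue is
the same sum with the second largest value in place of the largest. We write
$\OPT$ for the optimal welfare, and
\[
s=\lfloor m/K\rfloor
\]
for the largest possible number of bundles. A $\beta$-approximation algorithm
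returns a scheme worth at least $1/\beta$ of the optimum.

\section{Welfare Maximization}

We begin with the lower bound, which sets the target for the two algorithms that
follow. Neither algorithm depends on it.

\subsection{Hardness Result}

The lower bound is \cite[Theorem 1]{cql}. The reduction below is shorter than
the one given there, but it is not new: Bar-Noy and Rabanca
\cite[Theorem 1]{br} use it for the seminar assignment problem.

\begin{prop}[Feige \cite{feige}]\label{prop:feige}
Given subsets $S_1,\dots,S_n$ of a finite set $U$ and an integer $k\le n$,
consider the problem of choosing at most $k$ of them with the largest union.
Unless $P=NP$, it has no polynomial-time $c$-approximation algorithm for any
constant $c<e/(e-1)$.
\end{prop}

\begin{thm}[\cite{cql}]\label{thm:hard}
Unless $P=NP$, welfare maximization for pure $K$-anonymous signaling with known,
nonnegative valuations has no polynomial-time $c$-approximation algorithm for
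any constant $c<e/(e-1)$.
\end{thm}

\begin{proof}
Let $K=|U|$. The items are the elements of $U$ and $(k-1)K$ dummies. Set
$V_{ij}=1$ if $j\in S_i$, and $V_{ij}=0$ otherwise. A scheme of welfare $W$ has
at most $k$ bundles, and the sets of their winners cover at least $W$ elements.
Conversely, suppose $k$ sets cover $W$ elements. Assign each covered element to
one of these sets that contains it, and pad each of the $k$ groups to size $K$
with the other items. This scheme has welfare at least $W$. So a
$c$-approximation for welfare gives one for the problem in
Proposition~\ref{prop:feige}.
\end{proof}

\subsection{$2$ Approximation Algorithm}

Since $2<2e/(e-1)$, the next theorem contains \cite[Theorem 2]{cql}.

\begin{thm}\label{thm:main}
Welfare maximization for pure $K$-anonymous signaling with known, nonnegative
valuations has a deterministic polynomial-time $2$-approximation algorithm.
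\end{thm}

The algorithm keeps disjoint bundles, each owned by a bidder. Items in no bundle
are \emph{free}, and at first all items are free. Let $c_j$ be the value
$V_{ij}$ of item $j$ to its current owner $i$, or $0$ if $j$ is free, and let
$F=\sum_j c_j$. To \emph{open} $(i,B)$ is to take the items of $B$ from wherever
they are and make them a new bundle owned by $i$. Older bundles may shrink or
even become empty. This changes $F$ by
\[
g(i,B)=\sum_{j\in B}(V_{ij}-c_j).
\]

\begin{enumerate}
\item Repeat $s$ times: open a pair $(i,B)$ with $|B|=K$ that maximizes $g(i,B)$.
\item Refill each bundle to its original size with free items. Put any remaining
free items in the first bundle.
\end{enumerate}

To find the best pair in Step 1, sort the numbers $V_{ij}-c_j$ for each bidder
$i$ and take the largest $K$. In all this takes $O(snm\log m)$ arithmetic
operations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
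The original sizes sum to at most $m$, so there are enough free items for
Step 2, and the output is a scheme. Values are nonnegative, so its welfare is at
least the value of $F$ at the end of Step 1.

Fix an optimal scheme and consider any round. Choose one of its bundles $O$ with
probability $|O|/m$, let $i$ be the winner of $O$, and let $B$ be a uniformly
random $K$-subset of $O$. Each item $j$ lies in $B$ with probability exactly
$K/m$, and when it does, $i$ is the bidder who wins $j$ in the optimal scheme.
Hence
\[
\mathbf{E}[g(i,B)]=\frac Km\,(\OPT-F).
\]
The greedy pair gains at least this much, so the new value of $\OPT-F$ is at
most $1-K/m$ times the old one. Since $m<(s+1)K$ and $(1+1/s)^s\ge2$, after $s$
rounds we have
\[
\OPT-F\le\Big(1-\frac Km\Big)^s\OPT\le\Big(\frac{s}{s+1}\Big)^s\OPT
\le\frac{\OPT}{2}.\qedhere
\]
\end{proof}

The freedom to take items back is essential.

\begin{example}
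Take $K\ge3$ and $K^2$ items. For $1\le i\le K$, bidder $i$ values item $i$ at
$K$. One more bidder values each of the first $K$ items at $2$. All other values
are zero. The first round gives the first $K$ items to the extra bidder. If that
choice were final, the welfare would be $2K$, whereas separating these items
yields $K^2$.
\end{example}

\begin{remark}
Shrinking the gap by a fixed factor in each round is the classical greedy
analysis \cite{nwf}. Reassigning items according to the residual values
$V_{ij}-c_j$ is used by Cohen, Katzir and Raz \cite{ckr} and by Cohen and Katzir
\cite{ck}, and filling up small bundles appears in \cite{cql}. The
simplification comes from opening exactly $K$ items per round. We can then
compare directly with the $K$-anonymous optimum, and the refilling costs
nothing.
\end{remark}

\subsection{$e/(e-1)$ Approximation Algorithm}

If $K$ divides $m$, the proof above already gives the factor $e/(e-1)$, because
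$(1-K/m)^s=(1-1/s)^s\le1/e$. In general Step 1 leaves a \emph{slack} of
$r=m-sK<K$ items unused. We now let it spend this slack. Start with $\rho=r$ and
replace Step 1 by the following.

\begin{enumerate}
\item[$1'$.] Repeat $s$ times: among the pairs $(i,B)$ with
$K\le|B|\le K+\rho$, open one that maximizes $g(i,B)/(K+|B|)$. Then decrease
$\rho$ by $|B|-K$.
\end{enumerate}

For each bidder and each size, a best set is a prefix of the same sorted list as
before, so the bound on the running time is unchanged.

\begin{thm}\label{thm:tight}
Steps $1'$ and $2$ form a deterministic polynomial-time
$e/(e-1)$-approximation algorithm for welfare in pure $K$-anonymous signaling
with known, nonnegative valuations.
\end{thm}

\begin{proof}
Let $B_1,\dots,B_s$ be the sets opened, let $\rho^*\ge0$ be the final slack, and
put $D=2m-\rho^*$. We have $\sum_t|B_t|=m-\rho^*\le m$. As before, Step 2
therefore returns a scheme of welfare at least $F$.

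Consider round $t$. Let $\rho$ be the slack at its start and $\gamma$ the
maximum ratio. At least $K$ items are still free, so $\gamma\ge0$. Let $O$ be a
bundle of a fixed optimal scheme, let $i$ be its winner, and put
$k=\min\{|O|,K+\rho\}$. Every $k$-subset $B$ of $O$ satisfies
$g(i,B)\le\gamma(K+k)$. Averaging over these subsets gives
\[
g(i,O)\le\frac{|O|}{k}\,\gamma\,\big(2k-(k-K)\big)
\le\gamma\big(2|O|-(k-K)\big).
\]
There are at most $s$ optimal bundles, so the nonnegative numbers $|O|-K$ sum to
at least $r\ge\rho$. Hence the numbers $k-K=\min\{|O|-K,\rho\}$ also sum to at
least $\rho$. Adding over the optimal bundles, we get
\[
\OPT-F\le\gamma(2m-\rho)\le\gamma D.
\]
Round $t$ gains $\gamma(K+|B_t|)$. So the new value of $\OPT-F$ is at most
$1-x_t$ times the old one, where $x_t=(K+|B_t|)/D$.

Now $\sum_t(K+|B_t|)=sK+m-\rho^*=D-r$. The left side is at least $2sK\ge2sr$,
so $D\ge(2s+1)r$ and
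\[
1\ \ge\ \sum_t x_t\ =\ 1-\frac rD\ \ge\ \frac{2s}{2s+1}.
\]
By the inequality of arithmetic and geometric means,
\[
\prod_t(1-x_t)\le\Big(1-\frac{2}{2s+1}\Big)^s
=\Big(\frac{2s-1}{2s+1}\Big)^s\le\frac1e .
\]
The last step is $\ln\frac{1+y}{1-y}\ge2y$ at $y=1/(2s)$. Thus
$F\ge(1-1/e)\OPT$ after $s$ rounds.
\end{proof}

\begin{remark}
The closest earlier work is the deterministic $e/(e-1)$-approximation of Bar-Noy
and Rabanca \cite{br} for assigning students to seminars with prescribed sets of
allowed sizes. Take the bidders as seminars, the items as students, and
$\{0,K,K+1,\dots,m\}$ as the allowed sizes. Their result then gives the factor
in Theorem~\ref{thm:tight}, so what we contribute is the algorithm and its
proof. They evaluate each greedy step by maximum weight matchings, analyze it by
decomposing two matchings into alternating paths and cycles, and restart it from
every choice of up to three seminars and their sizes. Here one run suffices and
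only sorting is needed. Ratio rules for bins that carry an overhead appear in
\cite{ck}. Our overhead $K$ is artificial, and is chosen so that unspent slack
does no harm.
\end{remark}

\section{Revenue Maximization}

By \cite[Theorem 4]{cql}, a welfare guarantee carries over to revenue at the
cost of a factor $3$, which gave $6e/(e-1)$ there. We include a short form of
the argument for completeness. Its ingredients, discarding one bidder and
merging bundles, come from \cite{ghosh,dir,cql}.

\begin{cor}
Revenue maximization for pure $K$-anonymous signaling with known, nonnegative
valuations and $n\ge2$ bidders has a deterministic polynomial-time
$3e/(e-1)$-approximation algorithm.
\end{cor}

\begin{proof}
Let $a$ be a bidder with the largest value for the set of all items. Apply
Theorem~\ref{thm:tight} to the other bidders, and let $W$ be the welfare
obtained. The second largest value of any bundle is at most its largest value
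among bidders other than $a$. So $W$ is at least $1-1/e$ times the optimal
revenue.

Merge bundles that have the same winner. This leaves bundles with distinct
winners, who value them at $u_1\ge u_2\ge\cdots$, with sum $W$. Now bring $a$
back. Selling all items as one bundle earns at least $u_1$, since both $a$ and
the first winner value it at least that much. Merging the bundles in consecutive
pairs, and leaving an unpaired last bundle alone, earns at least
$u_2+u_4+\cdots\ge(W-u_1)/2$. Both schemes are $K$-anonymous, and the better one
earns at least $W/3$.
\end{proof}

\section{Future Work}

For the welfare of pure schemes, Theorems~\ref{thm:hard} and~\ref{thm:tight}
match. For revenue we do not know the best factor, and a greedy rule that works
with second prices directly might avoid part of the loss in Section 4.

Step 2 relies on all items counting equally toward the bound $K$. It would be
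interesting to find an equally short argument when each signal must instead have
a minimum probability.

\begin{thebibliography}{9}

\bibitem{br}
A.~Bar-Noy and G.~Rabanca.
Tight approximation bounds for the seminar assignment problem.
arXiv:1610.04785, 2016.

\bibitem{cql}
B.~Chen, T.~Qin and T.-Y.~Liu.
$K$-anonymous signaling scheme.
arXiv:1311.6638, 2013.

\bibitem{ck}
R.~Cohen and L.~Katzir.
The generalized maximum coverage problem.
\emph{Information Processing Letters} 108(1):15--22, 2008.

\bibitem{ckr}
R.~Cohen, L.~Katzir and D.~Raz.
An efficient approximation for the generalized assignment problem.
\emph{Information Processing Letters} 100:162--166, 2006.

\bibitem{dir}
S.~Dughmi, N.~Immorlica and A.~Roth.
Constrained signaling in auction design.
arXiv:1302.4713, 2013.

\bibitem{feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM} 45(4):634--652, 1998.

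\bibitem{ghosh}
A.~Ghosh, H.~Nazerzadeh and M.~Sundararajan.
Computing optimal bundles for sponsored search.
In \emph{Internet and Network Economics (WINE)}, 576--583, 2007.

\bibitem{nwf}
G.~L.~Nemhauser, L.~A.~Wolsey and M.~L.~Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming} 14:265--294, 1978.

\end{thebibliography}

\end{document}
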